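\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sprod}[1]{\left\langle#1\right\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{The Density Limit of Atomic Norm Recovery\\ in Bargmann Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

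\begin{document}
\maketitle

\begin{abstract}
We determine how densely the targets of a radar with a Gaussian pulse can be packed if
atomic norm minimization is to recover them. At any fixed resolution, however fine, an
atomic decomposition in Bargmann space has asymptotically at most two atoms per unit of
time-frequency area. The constant is sharp: a honeycomb of targets with suitable phases is
recovered exactly, at twice the critical density. We also show that every atomic
decomposition has locally finite support, unless it lies on a line or on a circle whose
squared radius is an integer. As applications, we find the exact condition on distance and
phase under which two targets are recovered, and we show that $N+1$ Bargmann coefficients
can resolve $(2-o(1))N$ separated targets, which is optimal.
\end{abstract}

\section{Introduction}

Guarantees for sparse recovery off the grid usually say that sources which are far enough
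apart are found by a convex program. They give little information about which
configurations the program is able to return at all. For complex amplitudes this class can
be much larger than the guarantees suggest, because the phases matter as much as the
positions.

We study this issue in the radar model of Bodmann, Flinth and Kutyniok
\cite[Section 4.2]{BFK}. A target with delay $\tau$ and Doppler shift $\omega$ reflects a
Gaussian pulse with width parameter $\Lambda$, and the echo is identified with the
normalized kernel function $K_w$ of Bargmann space at
$w=\Lambda\tau-i\pi\omega/\Lambda$. A disc of radius $r$ in the $w$-plane thus has
time-frequency area $r^2$. A scene is a complex measure $\mu$ on $\C$, its echo is
$K*\mu=\int K_w\,d\mu(w)$, and it is to be recovered from an echo $f$ by solving
\begin{align}
 \norm{f}_A=\min\{\norm{\mu}_{TV}:K*\mu=f\}. \tag{$\calP$}
\end{align}
As in \cite{BFK}, the minimizers are called \emph{atomic decompositions} of $f$. To see the
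role of the phases, take two targets at $\pm a$ with $a>0$. The atomic norm of
$K_a-K_{-a}$ tends to zero with $a$, so $\delta_a-\delta_{-a}$ is lost for small $a$. In
contrast, $\delta_a+\delta_{-a}$ is recovered for every $a$, and so is any positive measure
on the real axis. One may wonder whether well chosen phases allow the whole plane to be
filled just as finely.

\subsection{Questions on Recoverable Scenes}

The second of the following questions is our main concern. The first prepares it, and the
other two are its counterparts for few targets and for few measurements.
\begin{itemize}
\item[(Q1)] \emph{Shape.} When is an atomic decomposition discrete, and where can its
atoms accumulate?
\item[(Q2)] \emph{Density.} How many targets per unit of time-frequency area can be
recovered, if positions and phases are as favorable as possible?
\item[(Q3)] \emph{Two targets.} For which distances and phases is a pair recovered?
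\item[(Q4)] \emph{Finite data.} How many targets can be recovered from the first $N+1$
monomial coefficients of the echo, the measurements proposed at the end of \cite{BFK}?
\end{itemize}

\subsection{Related Work}

Recovery under a separation condition goes back to \cite{CFG} for Fourier measurements.
It was studied for radar in \cite{HMS,BFK} and for general kernels in \cite{PKP}. These
conditions are sufficient ones, for arbitrary or random phases. Converse results such as
\cite{FD} exhibit particular scenes on which recovery fails, and so they give no upper
bound in (Q2). On the line there is in fact no such bound, since positive sources need no
separation \cite{SRR}.

Two density thresholds are known for the kernels $K_w$. On a separated set they form a
Riesz sequence exactly when the upper density is below the critical value $1$
\cite{Seip,SW}. Vla\v{c}i\'c, Aubel and B\"olcskei \cite{VAB} showed that the threshold
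drops to $1/2$ if a shift-invariant class of scenes, with unknown supports and arbitrary
amplitudes, is to be identified stably. Neither result decides whether an individual scene
solves $(\calP)$, and the answer to (Q2) exceeds both numbers.

Concerning (Q3), a sufficient separation for two spikes under convolution on the line is
derived in \cite{FC}, and the influence of the relative phase on the resolution of noisy
Fourier data is estimated in \cite{HLW}. Concerning (Q4), representer theorems
\cite{FW,Boyer} provide a minimizer with at most one atom per real measurement. They leave
open whether a given kernel ever requires that many. Optimal decompositions obtained by
averaging over a circle appear in quantum optics, for the larger dictionary of all
Gaussian states \cite{Hahn}.

\vspace*{0.15cm}

Our main tools come from function theory. Davis \cite[Chapter 14]{Davis} showed that only
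lines and circles have a rational Schwarz function, and Lemma \ref{lem:rigid} adapts this
argument. The sets on which a weighted supremum norm is attained were studied for the
Bloch space in \cite{CW}. Khavinson and Neumann \cite{KN}, building on \cite{KS}, counted
the images of a gravitational lens by iterating an antiholomorphic map, and their estimate
is the source of our constant $2$. For the Green function of a torus, which corresponds to
periodic certificates with one zero per cell, the analogous count is due to Lin and Wang
\cite{LW}, with a dynamical proof in \cite{BE}. For comparison, the Gaussian spectrogram
of white noise has on average $1/3$ local maxima per unit area \cite{Abreu}.

\subsection{Our Contribution}

Our main result, Theorem \ref{th:density}, states that the answer to (Q2) is $2$. For
every $\Delta>0$, the support of an atomic decomposition contains at most $(2+o(1))r^2$
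points of mutual distance at least $\Delta$ in a disc of radius $r$. The constant does not
depend on $\Delta$, whereas separation alone would allow a density of order $\Delta^{-2}$.
Equality is attained by a honeycomb. A minimizer of the total variation norm over all
measures on $\C$, under any constraint or penalty that involves only $K*\mu$, is an atomic
decomposition of its own echo. The upper bound therefore holds for every measurement
operator and every noise level.

The proof divides the maxima of a dual certificate into two classes. Pronounced maxima
survive approximation by a polynomial, and can then be counted by \cite{KN}. Flat maxima
force the certificate to be close to one of a few explicit functions, whose maxima fill a
line or a circle, and so they contribute no density. This rigidity also answers (Q1)
(Theorem \ref{th:shape}). We answer (Q3) exactly (Theorem \ref{th:two}) and (Q4)
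asymptotically (Theorem \ref{th:finite}). Our recovery statements concern exact data, and
we make no claim of uniform stability.

\subsection{Outline}

Section \ref{sec:prelim} collects the facts about Bargmann space and certificates that we
need. Section \ref{sec:main} treats the shape and the density of atomic decompositions.
The two applications follow in Section \ref{sec:appl}.

\section{Bargmann Space and Dual Certificates}\label{sec:prelim}

\subsection{Bargmann Space Revisited}

We write $B_r(z)$ for the closed disc of radius $r$ about $z$, $B_r=B_r(0)$, and
$dA=dx\,dy/\pi$. A set is \emph{$\Delta$-separated} if its points have mutual distance at
least $\Delta$. Let $\calE$ be the space of functions $e^{-\abs{z}^2/2}F(z)$ with $F$
entire, and let $\calH=\calE\cap L^2(dA)$. The unit-norm reproducing kernel of $\calH$ and
an orthonormal basis are given by
\[
 K_w(z)=e^{i\im(z\overline w)}e^{-\abs{z-w}^2/2},\qquad
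 e_n(z)=e^{-\abs{z}^2/2}\frac{z^n}{\sqrt{n!}},\quad n\ge0 .
\]
In particular $\norm{f}_\infty\le\norm{f}$ on $\calH$. The reproducing formula
\begin{align}\label{eq:repr}
 \psi(z)=\int_\C\psi(w)K_w(z)\,dA(w)
\end{align}
holds for every bounded $\psi\in\calE$; see \cite[Chapter 2]{Zhu}. The shifts
$T_a\psi(z)=e^{i\im(z\overline a)}\psi(z-a)$ preserve $\calE$, are unitary on $\calH$, and
satisfy
\begin{align}\label{eq:cov}
 T_a\bigl(\psi(w)K_w\bigr)=(T_a\psi)(w+a)\,K_{w+a}.
\end{align}
Rotations also act unitarily and permute the kernels. We may therefore move a scene by any
rotation or translation, adjusting its phases by \eqref{eq:cov}.

\subsection{Certificates and Their Contact Sets}

\begin{definition}
A finite complex measure $\mu$ on $\C$ is \emph{minimal} if it is an atomic decomposition
of $K*\mu$, and \emph{recoverable} if it is the only one. A \emph{certificate} is a
function $\psi\in\calE$ with $\norm{\psi}_\infty\le1$. Its \emph{contact set} is
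$E(\psi)=\{z:\abs{\psi(z)}=1\}$.
\end{definition}

Unlike in \cite[Theorem 1]{BFK}, certificates need not decay. This makes the usual duality
criterion necessary as well as sufficient.

\begin{lemma}\label{lem:dual}
A measure $\mu$ is minimal if and only if $\mu=\psi\abs{\mu}$ for some certificate $\psi$.
In this case every atomic decomposition $\mu'$ of $K*\mu$ satisfies
$\mu'=\psi\abs{\mu'}$, and hence $\supp\mu'\subseteq E(\psi)$.
\end{lemma}

\begin{proof}
For a certificate $\psi$ and any measure $\nu$, Fubini's theorem and \eqref{eq:repr} give
\[
 \re\int(K*\nu)\overline\psi\,dA=\re\int\overline\psi\,d\nu\le\norm{\nu}_{TV},
\]
with equality exactly when $\nu=\psi\abs{\nu}$. This proves sufficiency and the last
assertion.

Now let $\mu$ be minimal. On the space of all echoes, the Hahn--Banach theorem provides a
linear functional $\lambda$ with $\abs{\lambda(f)}\le\norm{f}_A$ and
$\lambda(K*\mu)=\norm{\mu}_{TV}$. Echoes are integrable, and
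$\norm{f}_A\le\norm{f}_{L^1(dA)}$ by \eqref{eq:repr}. Thus
$\lambda(f)=\int f\overline h\,dA$ for some bounded $h$. The function
$\psi(w)=\int h(z)K_z(w)\,dA(z)=\overline{\lambda(K_w)}$ lies in $\calE$, is bounded by
one, and satisfies $\int\overline\psi\,d\mu=\norm{\mu}_{TV}$.
\end{proof}

By Montel's theorem, every sequence of certificates has a subsequence $(\psi_j)$ which
converges locally uniformly to a certificate $\psi$. For all $L,\epsilon>0$ we then have
\begin{align}\label{eq:usc}
 E(\psi_j)\cap B_L\subseteq\{z:\dist(z,E(\psi))<\epsilon\}\quad\text{for all large }j.
\end{align}

To a nonzero $\psi=e^{-\abs{z}^2/2}F\in\calE$ we attach the functions
\[
 R=F'/F,\qquad R^*(z)=\overline{R(\overline z)},\qquad g=R^*\circ R .
\]
The first two are meromorphic on $\C$, and $g$ maps $\{F\ne0\}$ holomorphically to the
Riemann sphere. If $F(w)\neq0$, then
\[
 \log\abs{\frac{\psi(w+h)}{\psi(w)}}
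 =\re\bigl((R(w)-\overline w)h\bigr)+\tfrac12\re\bigl(R'(w)h^2\bigr)
 -\tfrac12\abs{h}^2+O(\abs{h}^3).
\]
At every local maximum $w$ of $\abs{\psi}$ we therefore have
\begin{align}\label{eq:fixed}
 R(w)=\overline w,\qquad g(w)=w,\qquad g'(w)=\abs{R'(w)}^2\le1 .
\end{align}

\begin{lemma}\label{lem:KN}
If the polynomial $F$ has exactly $n\ge2$ distinct zeros, then
$e^{-\abs{z}^2/2}\abs{F(z)}$ has at most $2n-2$ local maxima.
\end{lemma}

\begin{proof}
By \cite[Proposition 1]{KN}, a rational function $R$ of degree $n>1$ admits at most $2n-2$
points $w$ with $\overline{R(w)}=w$ and $\abs{R'(w)}\le1$. The function $F'/F$ has degree
$n$, so the claim follows from \eqref{eq:fixed}.
\end{proof}

\section{Shape and Density of Atomic Decompositions}\label{sec:main}

\subsection{Ridges}

We begin with the certificates whose contact sets are curves.

\begin{definition}
A \emph{ridge certificate} is a function obtained by a rotation, a shift $T_a$ and
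multiplication by a unimodular constant from one of
\[
 e^{(z^2-\abs{z}^2)/2},\qquad (e/n)^{n/2}z^ne^{-\abs{z}^2/2}\quad(n=1,2,\dots).
\]
Its contact set, a line or a circle of radius $\sqrt n$, is called a \emph{ridge}.
\end{definition}

\begin{lemma}\label{lem:rigid}
Let $\psi$ be a certificate and $w\in E(\psi)$. If $g$ is the identity near $w$, then
$\psi$ is a ridge certificate. This is in particular the case if $w$ is not isolated in
$E(\psi)$.
\end{lemma}

\begin{proof}
The second statement follows from \eqref{eq:fixed} and the identity theorem. For the
first, $g$ is the identity on the connected set $\{F\ne0\}$, so $R$ is injective there. By
the open mapping theorem, $1/(R-R(w))$ is bounded outside a small disc about $w$. Hence $R$
extends meromorphically to infinity. It is thus rational, and of degree one by injectivity.

If $R$ has no finite pole, then $R(z)=\overline w+\alpha(z-w)$, and
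$\abs{\alpha}^2=g'=1$. Integration shows that $\psi$ is a multiple of
$T_w\bigl(e^{(\alpha z^2-\abs{z}^2)/2}\bigr)$. Otherwise $R(z)=b+n/(z-a)$, where $n$ is the
order of the zero $a$ of $F$. Letting $z\to\infty$ in $R^*(R(z))=z$ shows that $b$ is the
pole $\overline a$ of $R^*$. Hence $F$ is a multiple of $e^{\overline az}(z-a)^n$, and
$\psi$ is a multiple of $T_ae_n$. In both cases $\norm{\psi}_\infty=1$ fixes the modulus of
the factor.
\end{proof}

We can now answer (Q1). Part (iii) shows that the ridges also govern finite scenes.

\begin{theorem}\label{th:shape}
\begin{itemize}
\item[(i)] A minimal measure has locally finite support, or else it has the form $\psi\nu$
with a ridge certificate $\psi$ and a finite positive measure $\nu$ on $E(\psi)$.
\item[(ii)] Every measure of the latter form is recoverable.
\item[(iii)] For all $L,\epsilon>0$ there is an $M$ with the following property. If a disc
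of radius $L$ contains more than $M$ points of the support of a minimal measure, then all
these points lie within distance $\epsilon$ of a single ridge.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:dual} and \ref{lem:rigid}.

For (ii), by Lemma \ref{lem:dual} it suffices to show that a real measure $\nu$ on
$E(\psi)$ with $K*(\psi\nu)=0$ vanishes. We may assume that $\psi$ is one of the two model
functions. For the line, the hypothesis reads $\int_\R e^{zx-x^2/2}d\nu(x)=0$ for all
$z\in\C$, so $\nu=0$ by Fourier uniqueness. For the circle, it reads
$\int\overline w^{\,k}w^n\,d\nu(w)=0$ for all $k\ge0$. Thus the Fourier coefficients of
$\nu$ of nonnegative index vanish, and since $\nu$ is real, so do the others.

If (iii) fails, there are certificates $\psi_j$ such that $E(\psi_j)\cap B_L$ has more than
$j$ points and is not within $\epsilon$ of a ridge. We may assume $\psi_j\to\psi$ locally
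uniformly. By compactness there is a $w\in B_L$ such that $\#(E(\psi_j)\cap U)$ is
unbounded for every neighborhood $U$ of $w$. Then $w\in E(\psi)$. Since $F(w)\ne0$ and
$R(w)=\overline w$, the functions $g_j$ attached to $\psi_j$ converge to $g$ uniformly
near $w$. By \eqref{eq:fixed} and Hurwitz's theorem, $g(z)-z$ vanishes identically there.
So $E(\psi)$ is a ridge, contradicting \eqref{eq:usc}.
\end{proof}

\begin{example}
For $n\ge1$, the echo of $w^n\abs{dw}$ on the circle $\abs{w}=\sqrt n$ is a multiple of
$e_n$. By (ii), $e_n$ has exactly one atomic decomposition, and it contains no point
mass. Part (ii) also shows that a disc of radius one can hold any number of recoverable
targets. A uniform count in (Q2) must therefore be made at a fixed resolution.
\end{example}

\subsection{Counting Maxima}

\begin{definition}
Let $0<\Delta\le1$ and $\eta>0$. A point $w\in\C$ is a \emph{$(\Delta,\eta)$-peak} of a
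certificate $\psi$ if there is a $t\in(0,\Delta/3]$ with
\[
 \max_{\abs{z-w}=t}\abs{\psi(z)}\le\abs{\psi(w)}-\eta .
\]
\end{definition}

\begin{lemma}\label{lem:peaks}
For $r\ge r_0(\eta)$, a $\Delta$-separated set of $(\Delta,\eta)$-peaks of a certificate
has at most $2(r+1+\log r)^2$ points in $B_r$.
\end{lemma}

\begin{proof}
Let $N=\lceil(r+1+\log r)^2\rceil$ and $s=\sqrt N$. Write $F(z)=\sum a_nz^n$. Cauchy's
estimate gives $\abs{a_n}\le e^{s^2/2}s^{-n}$. For $\abs{z}=t\le r+1$, using
$(t/s)^N\le e^{s(t-s)}$, we obtain
\[
 e^{-t^2/2}\sum_{n>N}\abs{a_n}t^n
 \le e^{(s^2-t^2)/2}\Bigl(\frac ts\Bigr)^{N}\frac{t}{s-t}
 \le\frac{t}{s-t}\,e^{-(s-t)^2/2}
 \le\frac{r+1}{\log r}\,e^{-(\log r)^2/2}.
\]
This is less than $\eta/2$ for large $r$. After a small perturbation of the Taylor
polynomial, we have a polynomial $p$ with exactly $N$ distinct zeros such that
$e^{-\abs{z}^2/2}\abs{F-p}<\eta/2$ on $B_{r+1}$. For each peak $w\in B_r$, the function
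$e^{-\abs{z}^2/2}\abs{p}$ is larger at $w$ than on the circle in the definition, so it has
a local maximum in $B_{\Delta/3}(w)$. These discs are disjoint, and Lemma \ref{lem:KN}
bounds their number by $2N-2$.
\end{proof}

Contact points which are not peaks may disappear in this approximation. The next lemma
shows that there are few of them.

\begin{lemma}\label{lem:flat}
For $0<\Delta\le1\le L$ there is an $\eta>0$ with the following property. If $\psi$ is a
certificate and $w\in E(\psi)$ is not a $(\Delta,\eta)$-peak, then every
$\Delta$-separated subset of $E(\psi)\cap B_L(w)$ has at most $32L/\Delta$ points.
\end{lemma}

\begin{proof}
We may assume $w=0$. We claim that for small $\eta$ the set $E(\psi)\cap B_L$ lies within
$\Delta/2$ of a ridge. Otherwise there are counterexamples $\psi_j$ with $\eta_j\to0$
which converge locally uniformly to a certificate $\psi$. For each $t\in(0,\Delta/3]$ we
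have $\max_{\abs{z}=t}\abs{\psi_j}>1-\eta_j$, so $E(\psi)$ meets the circle $\abs{z}=t$. By
Lemma \ref{lem:rigid}, $E(\psi)$ is a ridge, and this contradicts \eqref{eq:usc}.

The open discs of radius $\Delta/2$ about the points of a $\Delta$-separated subset are
disjoint, and they lie in $B_{L+1}$ and in the $\Delta$-neighborhood of the ridge. This
neighborhood is a union of parallel lines or concentric circles, each of which meets
$B_{L+1}$ in length at most $2\pi(L+1)$. The discs thus have total Euclidean area at most
$8\pi\Delta L$, which gives the bound.
\end{proof}

\subsection{The Honeycomb}

We next construct the extremal scenes. Let
\[
 \zeta=e^{2\pi i/3},\qquad \ell=\Bigl(\frac{2\pi}{3\sqrt3}\Bigr)^{1/2}=1.099\ldots,\qquad
 \Gamma=(1-\zeta)\ell\,\Z[\zeta],\qquad H=(\ell+\Gamma)\cup(-\ell+\Gamma).
\]
The set $H=\ell\Z[\zeta]\setminus\Gamma$ consists of the vertices of a honeycomb with edge
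length $\ell$. The lattice $\Gamma$ has Euclidean covolume $\pi$, so each coset of $\Gamma$
has $(1+o(1))r^2$ points in $B_r$.

The Weierstrass function $\sigma$ of $\Gamma$ is odd and satisfies
\[
 \sigma(\zeta z)=\zeta\sigma(z),\qquad
 \sigma(z+\gamma)=\pm e^{\overline\gamma z+\abs{\gamma}^2/2}\sigma(z),\quad\gamma\in\Gamma .
\]
Indeed, rotational symmetry makes the quasi-period of $\gamma$ a fixed multiple of
$\overline\gamma$, and Legendre's relation shows that the factor is one. Hence the modulus
of $e^{-\abs{z}^2/2}\sigma(z)$ is $\Gamma$-periodic. We let $\psi_H$ be the positive
multiple of this function with supremum norm one. It is the classical Abrikosov lattice
state, and $T_\gamma\psi_H=\pm\psi_H$ for $\gamma\in\Gamma$. The following fact also
follows from \cite{LW}; we include the short proof available here.

\begin{lemma}\label{lem:honey}
We have $E(\psi_H)=H$, and $1-\abs{\psi_H(z)}\ge c_0\dist(z,H)^2$ for some $c_0>0$.
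\end{lemma}

\begin{proof}
The function $\abs{\psi_H}$ is invariant under the rotation of order three about any
$w\in H$. So the gradient of $\log\abs{\psi_H}$ vanishes at $w$, and its Hessian is scalar.
Since the Laplacian is $-2$, each $w\in H$ is a nondegenerate local maximum. These maxima
have equal height, because $\abs{\psi_H}$ is even and periodic.

The set $E(\psi_H)$ is nonempty and periodic, so it is not a ridge, and it is locally
finite by Lemma \ref{lem:rigid}. Thus $E(\psi_H)\cup H$ is a finite union of cosets
consisting of strict local maxima. It is therefore a $\Delta$-separated set of
$(\Delta,\eta)$-peaks for some $\Delta$ and $\eta$. By Lemma \ref{lem:peaks} there are at
most two cosets, so $E(\psi_H)=H$. The estimate follows from nondegeneracy and periodicity.
\end{proof}

At density two, the kernels are highly redundant over $\C$. Uniqueness, however, only
requires independence over $\R$ once the phases are fixed. We regard $\calH$ as a real
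Hilbert space with $(f,h)=\re\sprod{f,h}$ and set
\[
 u_z=\psi_H(z)K_z,\qquad G=\bigl((u_w,u_{w'})\bigr)_{w,w'\in H}.
\]
Since $\abs{G(w,w')}\le e^{-\abs{w-w'}^2/2}$, this matrix defines a bounded positive
semidefinite operator on $\ell^2(H)$. We write $G_r$ for its principal submatrix on
$H_r=H\cap B_r$.

\begin{lemma}\label{lem:gram}
The operator $G$ is injective. Moreover, for every $\epsilon>0$ there is a $c>0$ such that,
for all large $r$, at most $\epsilon r^2$ eigenvalues of $G_r$ lie in $[0,c]$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov} and the symmetries of $\psi_H$, the entries $G(w,w')$ are unchanged when
both arguments are translated by $\gamma\in\Gamma$, or both are negated. The Fourier
transform on $\Gamma$ thus turns $G$ into multiplication by a matrix function
\[
 \begin{pmatrix}\alpha&\beta\\ \overline\beta&\alpha\end{pmatrix}
\]
on a two-dimensional torus. Here $\alpha$ is real-valued, and $\alpha$ and $\beta$ are real
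analytic, with Fourier coefficients $G(\ell,\ell+\gamma)$ and $G(\ell,-\ell+\gamma)$. By
Parseval's identity, the mean of the determinant $\alpha^2-\abs{\beta}^2$ is at least
\[
 1-\sum_{w\in-\ell+\Gamma}e^{-\abs{w-\ell}^2}.
\]
In this sum $\abs{w-\ell}^2/\ell^2$ takes the values $1$ and $4$ three times each. Every
other value is an integer $k\ge7$, taken at most $6k$ times. As $e^{-\ell^2}<0.3$, the sum
is at most
\[
 3\cdot0.3+3\cdot0.3^4+6\sum_{k\ge7}k\,0.3^k<0.94 .
\]
So the determinant is not identically zero. Being real analytic, it is nonzero almost
everywhere, and $G$ is injective.

The inverse of a compression of a positive invertible operator is at most the compression
of the inverse. Hence
\[
 \tr\,c(c+G_r)^{-1}\le\sum_{w\in H_r}\sprod{c(c+G)^{-1}\delta_w,\delta_w}.
\]
By symmetry the terms on the right are all equal, and they tend to zero with $c$ by
injectivity and the spectral theorem. Each eigenvalue of $G_r$ in $[0,c]$ contributes at
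least $1/2$ to the left side. This proves the second claim.
\end{proof}

\subsection{Main Density Result}

Let $n_\Delta(r)$ be the largest cardinality of a $\Delta$-separated subset of
$\supp\mu\cap B_r(z)$, over all minimal measures $\mu$ and all $z\in\C$.

\begin{theorem}\label{th:density}
\begin{itemize}
\item[(i)] For every $\Delta>0$ we have $\limsup_{r\to\infty}n_\Delta(r)/r^2\le2$.
\item[(ii)] For all summable amplitudes $a_w\ge0$, the scene
$\sum_{w\in H}a_w\psi_H(w)\delta_w$ is recoverable.
\end{itemize}
Consequently,
\[
 \lim_{r\to\infty}\frac{n_\Delta(r)}{r^2}=2\qquad\text{for every }0<\Delta\le\ell .
\]
\end{theorem}

\begin{proof}
For (i) we may assume $\Delta\le1$ and $z=0$. By Lemma \ref{lem:dual}, we have to bound the
size of a $\Delta$-separated set $W\subseteq E(\psi)\cap B_r$, where $\psi$ is a
certificate. Fix $L\ge1$ and take $\eta$ from Lemma \ref{lem:flat}. Among the points of $W$
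which are not $(\Delta,\eta)$-peaks, choose a maximal $L$-separated subset. It has at most
$(2r/L+1)^2$ elements, and the discs of radius $L$ about them cover all these points.
Lemmas \ref{lem:peaks} and \ref{lem:flat} give, for $r\ge r_0(\eta)$,
\[
 \#W\le2(r+1+\log r)^2+\frac{32L}{\Delta}\Bigl(\frac{2r}{L}+1\Bigr)^2 .
\]
The limit superior is thus at most $2+128/(L\Delta)$, and $L$ was arbitrary.

By Lemmas \ref{lem:dual} and \ref{lem:honey}, the scene in (ii) is minimal, and any atomic
decomposition of its echo has the same form with amplitudes $a_w'\ge0$. Then
$\sum_w(a_w-a_w')u_w=0$, so $G(a-a')=0$, and $a=a'$ by Lemma \ref{lem:gram}. Finally, $H$
is $\ell$-separated and $\#H_r=(2+o(1))r^2$.
\end{proof}

\begin{remark}
A guarantee valid for all phases can reach at most a quarter of this density. Suppose that
$0\in W$ and that every finitely supported measure on $W$ is minimal. Take certificates
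$\psi,\psi'$ for two phase patterns on a finite subset of $W$ containing $0$, which differ
only by a sign at $0$. Then $(\psi-\psi')/2$ is a certificate of modulus one at $0$. By
\eqref{eq:fixed}, its entire factor has double zeros at the other points of the subset.
Jensen's formula yields
\[
 \sum_{w\in W,\ 0<\abs{w}\le r}\log\frac{r}{\abs{w}}\le\frac{r^2}{4}.
\]
If $\#(W\cap B_r)/r^2\to D$, it follows that $D\le1/2$.
\end{remark}

\section{Applications}\label{sec:appl}

We now turn to (Q3) and (Q4). The smallest circular ridge is extremal for the first, and
the honeycomb for the second.

\subsection{The Resolution Limit for Two Targets}

For $\mu=c_1\delta_{w_1}+c_2\delta_{w_2}$ with $c_1c_2\ne0$ and $w_1\ne w_2$, put
\[
 d=\abs{w_1-w_2},\qquad\varphi=\arg\sprod{c_1K_{w_1},c_2K_{w_2}}\in(-\pi,\pi].
\]
Both quantities are invariant under rotations and shifts of the scene. Define
\[
 \Phi(d)=\theta-\sin\theta\ \text{ with }\ \theta=2\arcsin(d/2)\quad(d\le2),
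 \qquad\Phi(d)=\pi\quad(d>2).
\]
For $d\le2$, this is the Euclidean area of the lens between the two unit circles through
$w_1$ and $w_2$. It behaves like $d^3/6$ for small $d$.

\begin{theorem}\label{th:two}
If $\abs{\varphi}\le\Phi(d)$, then $\mu$ is recoverable. Otherwise $\mu$ is not minimal. In
particular, two targets are recovered for all amplitudes exactly when $d\ge2$.
\end{theorem}

\begin{proof}
Exchanging the targets, we may assume $0\le\varphi\le\pi$.

\emph{Necessity.} Let $d<2$ and let $\psi=e^{-\abs{z}^2/2}F$ be a certificate for $\mu$.
Move the targets to $w_1=e^{i\theta/2}$ and $w_2=e^{-i\theta/2}$. Then
\begin{align}\label{eq:phase}
 \arg(c_1\overline{c_2})=\varphi+\sin\theta\pmod{2\pi}.
\end{align}
The function $S=e^{-1/2}F$ is bounded by one on the unit disc. It satisfies
$S(w_j)=c_j/\abs{c_j}$, and $w_jS'(w_j)/S(w_j)=1$ by \eqref{eq:fixed}. For $0<t<1$ the
Pick matrix
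\[
 \biggl(\frac{1-S(tw_j)\overline{S(tw_k)}}{1-t^2w_j\overline{w_k}}\biggr)_{j,k=1,2}
\]
is positive semidefinite, and its diagonal entries tend to one as $t\to1$. Hence
$\abs{1-e^{i(\varphi+\sin\theta)}}\le\abs{1-e^{i\theta}}$. Since
$0\le\varphi+\sin\theta<2\pi-\theta$, this forces $\varphi+\sin\theta\le\theta$.

\emph{Sufficiency.} If $d\le2$ and $\varphi=\Phi(d)$, then \eqref{eq:phase} shows that
Theorem \ref{th:shape}(ii) applies on the unit circle. In the other cases, move the
targets to $w_1=a$ and $w_2=-a$, where $a=d/2$. Then $\varphi=\arg(c_1\overline{c_2})$. As
$K_a$ and $K_{-a}$ are linearly independent, it suffices by Lemma \ref{lem:dual} to find a
certificate with contact set $\{\pm a\}$ and $\psi(a)\overline{\psi(-a)}=e^{i\varphi}$.

Let $u>0$ and $v\in[0,\pi]$ satisfy
\[
 \cos v=q(u):=\frac{u\sinh u}{2a^2}-\cosh u
 =-1+\sum_{k\ge1}\Bigl(\frac{k}{a^2}-1\Bigr)\frac{u^{2k}}{(2k)!},
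\]
and set
\[
 F(z)=e^{-i\kappa z}\cosh\Bigl(\frac{uz}{2a}+\frac{iv}2\Bigr),\qquad
 \kappa=\frac{a\sin v}{\sinh u}.
\]
The formula $\tanh\frac{x+iy}{2}=\frac{\sinh x+i\sin y}{\cosh x+\cos y}$ shows that
$R(a)=a$ and that $R$ maps the right half-plane into itself. So $g$ is a self-map of this
half-plane which fixes $a$. It is periodic, hence not an automorphism. By the Schwarz
lemma, $g$ has no other fixed point in the half-plane. By the boundary Schwarz lemma,
$\abs{g'}>1$ at every fixed point on the imaginary axis near which $g$ is holomorphic. In
view of \eqref{eq:fixed} and the symmetry $F(-\overline z)=\overline{F(z)}$, the function
$e^{-\abs{z}^2/2}\abs{F}$ can have local maxima only at $\pm a$. It vanishes at infinity,
so normalization gives a certificate with contact set $\{\pm a\}$ and relative phase
\[
 \varphi(u)=2\arg\Bigl(\cosh\frac u2\cos\frac v2+i\sinh\frac u2\sin\frac v2\Bigr)
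 -\frac{2a^2\sin v}{\sinh u}.
\]

Let $u_1$ be the smallest positive solution of $q=1$, and let $u_0$ be the largest solution
of $q=-1$ in $[0,u_1)$. On $(u_0,u_1]$ we take $v=\arccos q(u)$. Then $\varphi(u)$ is
continuous and $\varphi(u_1)=0$. If $a>1$, the series for $q$ shows that $u_0>0$. So $u_0$
is admissible as well, and $\varphi(u_0)=\pi$. If $a\le1$, the series shows that $u_0=0$
and
\[
 \frac{\cos(v/2)}{u/2}\to\sqrt{a^{-2}-1}=\cot\frac\theta2\qquad(u\to0).
\]
Hence $\varphi(u)\to\theta-2a^2\cot(\theta/2)=\theta-\sin\theta$. The intermediate value
theorem now provides all the required phases.
\end{proof}

\subsection{Finitely Many Monomial Measurements}

Let $P_N$ be the orthogonal projection onto $\calH_N=\mathrm{span}\{e_0,\dots,e_N\}$. For
data $b\in\calH_N$ we consider the program
\begin{align}
 \min\norm{\mu}_{TV}\ \text{ subject to }\ P_N(K*\mu)=b \tag{$\calP_N$}
\end{align}
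over all finite complex measures on $\C$. Its optimal value is a norm on $\calH_N$, in
which $P_NK_w$ has norm at most one. Choosing a norming functional for $b$, we see that
Lemma \ref{lem:dual} holds for $(\calP_N)$, with certificates in $\calH_N$.

Truncating $\psi_H$ preserves most of its maxima in $B_{\sqrt N}$, but not the equality of
their heights. We restore it with the following version of Lebesgue's covering theorem.

\begin{lemma}\label{lem:cover}
Let $Q\subset\R^k$ be compact and convex with $0$ in its interior. Suppose that
$\partial Q$ is covered by finitely many closed subsets $C_j$, and that for each $j$ there
is a vector $v_j$ with $(x,v_j)>0$ on $C_j$. Then some point lies in at least $k$ of the
sets.
\end{lemma}

\begin{proof}
Suppose not. By compactness we can enlarge the $C_j$ to relatively open sets, keeping the
inequalities, so that still no point lies in $k$ of them. For a subordinate partition of
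unity $(\chi_j)$, the map $v=\sum_j\chi_jv_j$ satisfies $(x,v(x))>0$ on $\partial Q$. Thus
$v/\norm{v}$ is homotopic to the radial homeomorphism of $\partial Q$ onto the unit sphere,
and so it is surjective. But its image lies in finitely many subspaces of dimension at most
$k-1$.
\end{proof}

\begin{theorem}\label{th:finite}
\begin{itemize}
\item[(i)] For $N\ge2$, every solution of $(\calP_N)$ consists of at most $2N-2$ atoms, or
is supported on a circle $\abs{z}=\sqrt n$ with $n\in\{1,\dots,N\}$.
\item[(ii)] As $N\to\infty$, there are $1$-separated scenes with $(2-o(1))N$ targets, each
of which is the unique solution of $(\calP_N)$ for its data.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), consider the contact set of a nonzero certificate
$e^{-\abs{z}^2/2}F\in\calH_N$. If $F$ has at least two distinct zeros, Lemma \ref{lem:KN}
applies. If $F$ is a multiple of $z^n$, the maxima lie on $\abs{z}=\sqrt n$, a single point
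if $n=0$. If $F$ is a multiple of $(z-a)^n$ with $a\ne0$ and $n\geq 1$, they lie on the ray
from $0$ opposite to $a$. There the logarithm of the modulus is strictly concave, so the
maximum is unique.

For (ii), fix $0<\epsilon<1/10$. Constants may depend on $\epsilon$, and $N$ is large. Put
$\rho=\sqrt{(1-\epsilon)N}$ and $\delta=N^{-4}$. By the Poisson tail bound,
\begin{align}\label{eq:tail}
 \norm{K_w-P_NK_w}^2=e^{-\abs{w}^2}\sum_{n>N}\frac{\abs{w}^{2n}}{n!}\le e^{-c_1N},
 \qquad w\in B_\rho,
\end{align}
for some $c_1>0$.

\emph{Step 1: Truncation.} Fix $L$ with $\int(e^{\abs{v}/L}-1)e^{-\abs{v}^2/2}dA(v)\le1/2$,
and define
\[
 \vartheta(z)=\min\{1,e^{(\abs{z}-\rho)/L}\},\qquad
 \psi_1=\int_{B_\rho}(1-\vartheta(w))\psi_H(w)K_w\,dA(w).
\]
Since $\abs{\vartheta(w)-\vartheta(z)}\le\vartheta(z)(e^{\abs{z-w}/L}-1)$, formula
\eqref{eq:repr} gives $\abs{\psi_1-(1-\vartheta)\psi_H}\le\vartheta/2$. Hence
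\begin{align}\label{eq:cut}
 \abs{\psi_1}\le1-\vartheta/2,\qquad\abs{\psi_1-\psi_H}\le3\vartheta/2 .
\end{align}
By \eqref{eq:tail}, the function $\psi_2=(1-\delta)P_N\psi_1\in\calH_N$ satisfies
\[
 \norm{\psi_2}_\infty\le1-\delta/2,\qquad\norm{\psi_2-\psi_1}_\infty\le3\delta/2 .
\]
With $r=\rho-L\log(1/\delta)$, we obtain $\abs{\psi_2-\psi_H}\le3\delta$ on $B_r$.

\emph{Step 2: A small convex body of certificates.} Consider the real-linear map
$J:\calH_N\to\R^{H_r}$ given by
\[
 (J\phi)_w=(\phi,u_w)=\re\bigl(\overline{\psi_H(w)}\phi(w)\bigr).
\]
By \eqref{eq:tail}, $JJ^*=G_r+o(1)$ in operator norm, and
$\#H_r=2(1-\epsilon)N+o(N)$. Take $c$ from Lemma \ref{lem:gram}. There is then a real
subspace $\calV\subset\calH_N$ of dimension $k\ge(2-4\epsilon)N$ on which
\[
 \norm{J\phi}_2^2\ge\frac c2\norm{\phi}^2,\qquad\sum_{w\in H_r}(J\phi)_w=0 .
\]
The set $Q=\{\phi\in\calV:\norm{\psi_2+\phi}_\infty\le1\}$ is compact and convex, with $0$
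in its interior. For $\phi\in Q$, each entry of $J\phi$ is at most $3\delta$ by Step 1. The
entries sum to zero, so $\norm{J\phi}_1\le6\delta\,\#H_r$. Therefore
\begin{align}\label{eq:small}
 \norm{\phi}_\infty\le\norm{\phi}=O(N^{-3})\qquad\text{uniformly on }Q.
\end{align}

\emph{Step 3: Many contact points.} Let $\phi\in\partial Q$. Then $\psi=\psi_2+\phi$ has a
contact point. At any such point $z$, \eqref{eq:cut} and \eqref{eq:small} give
$\vartheta(z)=O(N^{-3})$. Hence $\abs{z}\le\rho-1$ and $\psi(z)=\psi_H(z)+O(N^{-3})$. By
Lemma \ref{lem:honey}, $z$ lies within $O(N^{-3/2})$ of a vertex $w\in H_\rho$. The map
$z\mapsto u_z$ is smooth, and by \eqref{eq:cov} it is Lipschitz on all of $\C$. Together
with \eqref{eq:tail}, this shows that $v_z=\psi(z)P_NK_z$ satisfies
\begin{align}\label{eq:close}
 \norm{v_z-u_w}=O(N^{-3/2}).
\end{align}
Moreover, $(\phi,v_z)=1-\re\bigl(\overline{\psi(z)}\psi_2(z)\bigr)\ge\delta/2$. Thus
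\[
 (\phi,u_w)\ge\tfrac12N^{-4}-O(N^{-9/2})>0 .
\]
Lemma \ref{lem:cover} therefore applies to the closed sets
\[
 C_w=\{\phi\in\partial Q:E(\psi_2+\phi)\cap B_{1/2}(w)\ne\emptyset\},\qquad w\in H_\rho ,
\]
and the projections of the $u_w$ onto $\calV$. We obtain a certificate $\psi\in\calH_N$
whose contact set $E$ contains a set $E'$ of $k$ points, lying within $O(N^{-3/2})$ of $k$
distinct vertices. As $\ell>1$, the set $E'$ is $1$-separated. All of $E$ lies within
$o(1)$ of $H$, so $E$ is not a circle, and $\#E\le2N-2$ by the proof of (i).

\emph{Step 4: Uniqueness.} By \eqref{eq:close}, the real Gram matrix of $(v_z)_{z\in E'}$
differs from a principal submatrix of $G_\rho$ by $O(N^{-1/2})$ in operator norm. By Lemma
\ref{lem:gram} and eigenvalue interlacing, its rank is at least $k-\epsilon N$. So
\[
 Y=\Bigl\{y\in\R^E:\sum_{z\in E}y_zv_z=0\Bigr\}
\]
has dimension at most $5\epsilon N$. Since $(v_z,\psi)=1$ on $E$, the coordinate
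functionals sum to zero on $Y$. They also span the dual space $Y^*$, so they span it with
nonnegative coefficients. By Steinitz's theorem, every such spanning set of a
$j$-dimensional space contains one with at most $2j$ elements. Hence there is a set
$T\subseteq E$ with $\#T\le10\epsilon N$ such that $y=0$ is the only element of $Y$ which is
nonnegative on $T$.

Let $\mu=\sum_{z\in E'\setminus T}\psi(z)\delta_z$. It has at least $(2-14\epsilon)N$
atoms, and $\psi$ certifies that it solves $(\calP_N)$ for its data. Any solution has the
form $\sum_{z\in E}a_z\psi(z)\delta_z$ with $a_z\ge0$. The vector
$a-\mathbf 1_{E'\setminus T}$ lies in $Y$ and is nonnegative on $T$, so it vanishes. Since
$\epsilon$ was arbitrary, (ii) follows.
\end{proof}

\begin{remark}
The program $(\calP_N)$ has $2N+2$ real constraints, so by Carath\'eodory's theorem a
unique solution has at most $2N+2$ atoms, even on a circle. Theorem \ref{th:finite} shows
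that this general bound is asymptotically attained in Bargmann space. For complete data,
we have proved uniqueness on ridges, on the honeycomb and for pairs. We do not know whether
every minimal measure is recoverable.
\end{remark}

\end{document}
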